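\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathbf j}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}

\begin{document}
\title{Cycles, disjoint paths, and the pinning delay margin of networks with unknown weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much pinning delay a network of integrator agents tolerates when its graph is known but its positive link weights are not. The pinned nodes have a common gain $c$ and delay $\tau_p$. Without transmission delay, we find the exact margin for $c\tau_p$ on every graph with bidirectional, independently weighted links, and for every pinned set. It is an explicit function of the cycle lengths and of the number of disjoint paths from the pinned nodes to each cycle. For general directed graphs we obtain two-sided bounds. They agree on Hamiltonian graphs and give the exact worst case for $n$ agents with $m$ pinned, which is asymptotic to a constant times $1/(m+\sqrt{mn})$. The proofs rest on an extension of the eigenvalue bounds of Dmitriev--Dynkin and Kellogg--Stephens to nonidentical nodes. The margin formulas extend to links that act as chains of first-order lags with unknown time constants. For a constant transmission delay we give a sufficient condition.
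\end{abstract}

\section{Introduction}
Linear consensus protocols bring a group of agents to a common value that depends on their initial states \cite{OM}. Pinning control prescribes this value by applying feedback at a set $\D$ of $m$ of the $n$ agents \cite{CLL}. Lu and Atay \cite{LA} studied pinning with a \emph{transmission delay} $\tau_r$ on the links and a \emph{pinning delay} $\tau_p$ in the controllers. In terms of the deviations $y_i$ from the target, their model is
\begin{equation}\label{sys}
\dot y_i=\sum_{j\ne i}a_{ij}\big(y_j(t-\tau_r)-y_i(t)\big)-c\,d_i\,y_i(t-\tau_p).
\end{equation}
Here $c>0$, and $d_i$ is $1$ for $i\in\D$ and $0$ otherwise. The constant weight $a_{ij}$ is positive if the graph $\G$ has a link from $j$ to $i$, and zero if not. As in \cite{LA}, we assume throughout:

\textbf{(H)} Every node can be reached from $\D$ along a directed path.

The case of instantaneous controllers is settled in \cite[proof of Prop.~2]{LA}.

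\begin{proposition}\label{p0}
Under (H) and with $\tau_p=0$, system \eqref{sys} is asymptotically stable for all weights and all $\tau_r\ge0$.
\end{proposition}

For $\tau_p>0$, three questions are raised in \cite{LA}: exactly how large the delay may be, how this depends on the topology, and which nodes should be pinned. The general estimate given there uses only $c$ and the in-degrees of the pinned nodes, and it tends to zero as the weights grow. Conditions based on passivity indices also require weak coupling \cite{PM}. Exact thresholds are known for undirected networks in which all terms carry the same delay, because the system then splits into modes \cite{OM,Pir}. In \eqref{sys} the pinned and unpinned agents have different dynamics, and there is in general no such splitting.

For identical agents, the effect of directed links is governed by a classical bound. Every nonzero eigenvalue $\theta$ of a graph Laplacian satisfies
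\begin{equation}\label{KS}
|\arg\theta|\le \pi/2-\pi/\ell .
\end{equation}
Dmitriev and Dynkin \cite{DD} proved this with $\ell=n$, and Kellogg and Stephens \cite{KS} with $\ell$ the length of a longest cycle. See \cite{Gor} for its use in consensus. For nonidentical agents, recent phase methods give sufficient conditions in terms of the extreme phases of the agents \cite{WCQ,KNH}. The extreme phases, however, do not distinguish one pinned node from many.

In this paper we take up the three questions for networks whose weights are unknown. For $\tau_r=0$, let the \emph{margin} $\kappa^*(\G,\D)$ be the supremum of those $\kappa$ for which $c\tau_p<\kappa$ implies stability for all positive weights on the links of $\G$. Our main result is that, if every link has a reverse link (with an independent weight), then
\begin{equation}\label{main}
\kappa^*(\G,\D)=\min_{C}\kappa\big(|C|,r(C)\big).
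\end{equation}
The minimum is over the cycles of $\G$, $r(C)$ is the largest number of disjoint paths from $\D$ to $C$, and $\kappa(\cdot,\cdot)$ is an explicit function. For an arbitrary directed graph the right side is a lower bound, and we give a combinatorial upper bound as well.

First, we extend \eqref{KS} to a Laplacian plus a complex diagonal matrix whose entries have different phases. Next, we derive \eqref{main} and the directed bounds. We then discuss the number and the location of the pinned nodes. Finally, we treat transmission delays.

\section{Notation and Preliminaries}
If there is a link from $j$ to $i$, we call $j$ a \emph{parent} of $i$ and $i$ a \emph{child} of $j$. Paths and cycles are directed and do not repeat nodes, and ``disjoint'' means node-disjoint. A single node is a path, and two opposite links form a cycle of length two. The graph is \emph{bidirectional} if the reverse of each link is a link. No relation between $a_{ij}$ and $a_{ji}$ is imposed.

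For a cycle $C$ of length $|C|$, let $r(C)$ be the largest number of disjoint paths from $\D$ to $C$ inside the strongly connected component of $C$. By Menger's theorem, this is also the least number of nodes that meet all such paths.

A \emph{ring} is a sequence $R=(U_1,\dots,U_\ell)$, $\ell\ge2$, of disjoint nonempty node sets such that each $U_h$ induces a strongly connected subgraph and some link leads from $U_{h+1}$ to $U_h$, with indices modulo $\ell$. Singletons are allowed. We write $|R|=\ell$, and $m(R)$ for the number of sets $U_h$ that meet $\D$.

Let $\jj$ be the imaginary unit, $A=[a_{ij}]$, $K$ the diagonal matrix of row sums of $A$, and $L=K-A$ the Laplacian. With $z_i(\lambda)=\lambda+cd_ie^{-\lambda\tau_p}$, the characteristic function of \eqref{sys} is
\begin{equation}\label{char}
\chi(\lambda)=\det\big[\diag\{z_i(\lambda)\}+K-Ae^{-\lambda\tau_r}\big].
\end{equation}
Stability means that all zeros of $\chi$ have negative real parts. As the delays vary, the number of zeros in the open right half-plane can change only when a zero lies on the imaginary axis \cite[Thm.~2.1]{RW}. The value $\chi(0)$ does not depend on the delays and is nonzero by Proposition~\ref{p0}. To prove stability on an interval of pinning delays starting at zero, it is therefore enough to exclude zeros $\jj\omega$ with $\omega>0$.

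For angles $|\delta_h|<\pi/2$, define
\begin{equation}\label{Om}
\begin{split}
\Omega(\delta_1,\dots,\delta_\ell)&=\delta_1+\dots+\delta_\ell+\ell\gamma,\\
\gamma&=\arccos\big[(\cos\delta_1\cdots\cos\delta_\ell)^{1/\ell}\big].
\end{split}
\end{equation}
The next lemma shows that $\Omega$ governs a single cycle. Its use of the concavity of $\log\cos$ is familiar from the secant criterion for cyclic systems \cite{AS}.

\begin{lemma}\label{l1}
Let $\delta_1,\dots,\delta_\ell\in[0,\pi/2)$.

(a) $\Omega$ is strictly increasing in each argument. Appending an argument from $[0,\pi/2)$ does not decrease it, and increases it if $\Omega>0$.

(b) If $w_1\cdots w_\ell=1$, with $w_h\ne1$ and $0\le\arg(w_h-1)\le\pi/2+\delta_h$ for all $h$, then $\Omega\ge2\pi$.

(c) If $\Omega>2\pi$, and the numbers $\zeta_h\neq0$ have arguments sufficiently close to $\pi/2+\delta_h$, then $\prod_h(1+\zeta_h/a_h)=1$ for some $a_h>0$.
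\end{lemma}

\begin{IEEEproof}
(a) The first claim is clear, so it suffices to append a zero. By concavity, the new angle $\gamma'$ satisfies
\[
\log\cos\gamma'=\frac{\ell}{\ell+1}\log\cos\gamma\le\log\cos\frac{\ell\gamma}{\ell+1}.
\]
Hence $(\ell+1)\gamma'\ge\ell\gamma$, strictly if $\gamma>0$.

(b) Let $\beta_h=\arg w_h\in[0,\pi/2+\delta_h)$. The hypothesis gives $\Re[e^{-\jj\delta_h}(w_h-1)]\ge0$, that is, $|w_h|\cos(\beta_h-\delta_h)\ge\cos\delta_h$. Multiplying these inequalities and using concavity,
\[
\cos^\ell\gamma\le\prod_h\cos(\beta_h-\delta_h)\le\cos^\ell\Big(\frac1\ell\sum_h(\beta_h-\delta_h)\Big).
\]
Thus $\sum_h\beta_h\le\Omega$. This sum is a multiple of $2\pi$. It is not zero, since otherwise every $w_h$ would be real and greater than one.

(c) Redefine $\delta_h=\arg\zeta_h-\pi/2$. By continuity we still have $\Omega>2\pi$ and $\beta_h^*:=\delta_h+\gamma>0$. The function
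\[
F(\beta)=\sum_h\log\frac{\cos(\beta_h-\delta_h)}{\cos\delta_h},\qquad |\beta_h-\delta_h|<\frac\pi2,
\]
is concave and vanishes at $0$ and at $\beta^*$. So $F\ge0$ at $\beta=(2\pi/\Omega)\beta^*$, whose entries are positive and sum to $2\pi$. Increase $\beta_1$ towards $\pi/2+\delta_1$, and shrink the other entries by a common factor to preserve the sum. They stay positive and $F\to-\infty$, so $F=0$ at some point on the way. At that point choose $a_h>0$ with $\arg(1+\zeta_h/a_h)=\beta_h$. Then $|1+\zeta_h/a_h|=\cos\delta_h/\cos(\beta_h-\delta_h)$, and the product equals one.
\end{IEEEproof}

To convert phases into delays, put for $0<\delta<\pi/2$
\begin{equation}\label{T}
T(\delta)=\min_{\pi/2\le\varphi\le\pi}\frac{\varphi}{\sin\varphi-\cot\delta\cos\varphi},
\end{equation}
and let $\delta_0=\arctan(\pi/2)$.

\begin{lemma}\label{l2}
For $\omega>0$ let $z=\jj\omega+ce^{-\jj\omega\tau_p}$.

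(a) $T$ is strictly increasing on $(0,\delta_0]$ and equals $\pi/2$ on $[\delta_0,\pi/2)$.

(b) If $c\tau_p<\pi/2$, then $z\ne0$. If moreover $\Re(z)<0$, then $\arg z=\pi/2+\delta$ with $0<\delta<\pi/2$ and $T(\delta)\le c\tau_p$.

(c) If $T(\delta)<c\tau_p\le\pi/2$, then $\pi/2+\delta<\arg z<\pi$ for some $\omega>0$.
\end{lemma}

\begin{IEEEproof}
(a) The denominator in \eqref{T} is $g(\varphi)=-\cos(\varphi+\delta)/\sin\delta$. It is positive and concave on $[\pi/2,\pi]$, with $g(\pi/2)=1$ and $g'(\pi/2)=\cot\delta$. Hence $T(\delta)=\pi/2$ if $\cot\delta\le2/\pi$. Otherwise $T(\delta)<\pi/2$, and the minimum is attained at some $\varphi>\pi/2$, where $g$ is strictly decreasing in $\delta$.

(b) With $\varphi=\omega\tau_p$ we have
\begin{equation}\label{id}
\tau_p\Re(e^{-\jj\delta}z)=\big(\varphi-c\tau_p\,g(\varphi)\big)\sin\delta .
\end{equation}
If $\Re(z)\le0$, then $\varphi\ge\pi/2>c\tau_p$, so $\omega>c$ and $\Im(z)>0$. If $\arg z=\pi/2+\delta$, then \eqref{id} gives $c\tau_p=\varphi/g(\varphi)$. This is at least $T(\delta)$ when $\varphi\le\pi$. The same holds when $\varphi>\pi$, because $g$ has a global maximum at $\pi-\delta$.

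(c) Choose $\omega$ so that $\varphi$ attains the minimum in \eqref{T}. Then $\varphi>\pi/2\ge c\tau_p$, so $\Im(z)>0$, and \eqref{id} is negative.
\end{IEEEproof}

\section{Reduction of the characteristic equation to a cycle}
For $\tau_r=0$, the matrix in \eqref{char} is $L+\diag\{z_i\}$. We show that when such a matrix is singular, one cycle together with the paths that feed it is responsible. The statement is not restricted to the particular $z_i$ of \eqref{sys}.

\begin{proposition}\label{p1}
Let $L$ be a Laplacian with graph $\G$, and let $z_1,\dots,z_n$ be nonzero complex numbers with
\[
0\le\arg z_i\le\pi/2+\delta_i,\qquad 0\le\delta_i<\pi/2 .
\]
Suppose that $L+\diag\{z_i\}$ is singular. Then some strongly connected component of $\G$ contains a cycle $C$, of length $\ell$ say, and $\ell$ disjoint paths ending at the nodes of $C$, whose initial nodes $p_1,\dots,p_\ell$ satisfy
\begin{equation}\label{crit}
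\Omega(\delta_{p_1},\dots,\delta_{p_\ell})\ge2\pi .
\end{equation}
\end{proposition}

\begin{IEEEproof}
As in \cite{DD}, we regard the entries of a null vector as points in the plane. We then contract the graph, without moving any point, until a cycle remains.

\emph{Step 1: Configurations.} Consider a nonempty directed graph in which each node $i$ carries a point $\xi_i\ne0$ and an angle $\delta_i\in[0,\pi/2)$. The \emph{height} of $i$ in direction $\psi$ is $\Re(e^{-\jj\psi}\xi_i)$. Let $I_i$ be the open arc of directions $\arg\xi_i+(\delta_i,\pi/2)$. On this arc the height of $i$ is positive. We call these data a \emph{configuration} if the following holds.

\textbf{(P)} For every node $i$ and every $\psi\in I_i$, some parent of $i$ is strictly higher than $i$ in direction $\psi$.

A null vector $\xi\neq0$ of $L+\diag\{z_i\}$ satisfies
\[
\sum_j a_{ij}(\xi_j-\xi_i)=z_i\xi_i .
\]
If $\xi_i\ne0$ and $\psi\in I_i$, then $\Re(e^{-\jj\psi}z_i\xi_i)>0$. So some parent $j$ is higher than $i$, and in particular $\xi_j\ne0$. The subgraph induced by the nodes with $\xi_i\ne0$ is thus a configuration. So is any of its strongly connected components that has no incoming link within this subgraph. We start from such a component.

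\emph{Step 2: At most two parents are needed.} Fix a node $i$ and write $\vartheta=\psi-\arg\xi_i$. For a parent $j$ with $\xi_j\ne\xi_i$, let $\alpha_j=\arg(\xi_j/\xi_i-1)\in(-\pi,\pi]$. Then $j$ is higher than $i$ exactly when $\cos(\vartheta-\alpha_j)>0$.

If some $\alpha_j$ lies in $[0,\pi/2+\delta_i]$, that parent is higher on all of $I_i$. We then call $i$ \emph{plain} and keep only this parent.

Otherwise we call $i$ a \emph{fork}. A parent that is higher somewhere on $I_i$ is now of one of two kinds:
\begin{itemize}
\item $\delta_i-\pi/2<\alpha_j<0$, and it is higher on the part $\vartheta<\alpha_j+\pi/2$ of $I_i$;
\item $\pi/2+\delta_i<\alpha_j<\pi$, and it is higher on the part $\vartheta>\alpha_j-\pi/2$ of $I_i$.
\end{itemize}
Neither kind can cover $I_i$ alone. We keep one parent of the first kind with the largest angle $\alpha^-$, called the \emph{outer} parent, and one of the second kind with the smallest angle $\alpha^+$. By (P), $\alpha^+-\pi/2<\alpha^-+\pi/2$. So one of these two is higher than $i$ for each $\vartheta\in(\alpha^--\pi/2,\alpha^++\pi/2)$, and this interval contains $(-\pi/2,\pi/2)$. Together with $-\pi/2<\alpha^-<0$, this gives two facts.

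\textbf{(F1)} A fork has a higher parent in every direction in which its own height is positive.

\textbf{(F2)} The outer parent $j$ of a fork $i$ satisfies $|\xi_j|>|\xi_i|$ and $-\pi/2<\arg(\xi_j/\xi_i)<0$.

After selecting the parents of all nodes in this way, we repeatedly delete nodes that have no children. Property (P) is preserved. The graph does not become empty, since every node has a parent and so there is a cycle. We call the result \emph{pruned}.

\emph{Step 3: Mergers.} Suppose that $i$ is the only child of $j$ in a pruned configuration. To \emph{merge} $j$ into $i$, we delete $j$, make all its parents other than $i$ parents of $i$, keep $\xi_i$, and replace $\delta_i$ by $\max\{\delta_i,\delta_j\}$. We claim that this preserves (P) in two cases:
\begin{enumerate}
\item[(i)] $j$ is a fork;
\item[(ii)] $i$ is a fork and $j$ is its outer parent.
\end{enumerate}
Only node $i$ has to be checked, and only for those $\psi$ in the new arc $I_i$ for which $j$ was higher than $i$. For such $\psi$ the height of $j$ is positive. It suffices to find a parent of $j$ that is higher than $j$, for this parent is higher than $i$ and hence differs from $i$.

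In case (i) it exists by (F1). In case (ii), (F2) gives $\psi-\arg\xi_j\in(\delta_j,\pi)$ modulo $2\pi$. Since the height of $j$ is positive, this angle is less than $\pi/2$. So $\psi\in I_j$, and (P) at $j$ supplies the parent.

\emph{Step 4: A merger is possible as long as there is a fork.} A pruned configuration with $N$ nodes and $f\ge1$ forks has $N+f$ links, and each node has a child. If some fork has only one child, case (i) applies. If not, each fork has at least two children, and counting links shows that each plain node has exactly one. Choose a fork $i$ for which $|\xi_i|$ is largest. By (F2) its outer parent is plain, so $i$ is the only child of that parent, and case (ii) applies.

We prune and merge alternately, classifying the nodes anew each time. Every merger removes a node, so we arrive at a pruned configuration in which all nodes are plain. It contains a cycle $v_1,\dots,v_q$, with $v_{h+1}$ the parent of $v_h$. Lemma~\ref{l1}(b), applied to $w_h=\xi_{v_{h+1}}/\xi_{v_h}$, shows that the current angles of these nodes satisfy $\Omega\ge2\pi$.

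\emph{Step 5: Return to $\G$.} For a current node $i$, let $B_i$ consist of $i$ and all nodes merged into it, directly or indirectly. These sets are disjoint. The following properties hold initially and are preserved by pruning and merging:
\begin{itemize}
\item each node of $B_i$ has a path to $i$ in $\G$ that stays in $B_i$;
\item for each current parent $j$ of $i$, $\G$ has a link from $j$ into $B_i$;
\item the current angle of $i$ is the largest original angle in $B_i$.
\end{itemize}
For each $h$, follow the link from $v_{h+1}$ into $B_{v_h}$ and then a path inside $B_{v_h}$ to $v_h$. These pieces form a cycle $C$ of $\G$. In each $B_{v_h}$, take a path to $v_h$ from a node with the largest angle, and stop at its first node on $C$. Regard every other node of $C$ as a path by itself. We obtain $|C|$ disjoint paths, and \eqref{crit} follows from Lemma~\ref{l1}(a).
\end{IEEEproof}

\begin{remark}
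If all angles equal $\delta$, then $\Omega=2\ell\delta$. Taking $z_i=-\theta$ for an eigenvalue $\theta$ of $L$ with $\Im(\theta)<0$, we recover \eqref{KS}. For unequal angles, Proposition~\ref{p1} guarantees nonsingularity even when a few of them far exceed $\pi/\ell$. The next two sections quantify this.
\end{remark}

\section{The largest admissible pinning delay}
For $\ell\ge2$ and $0\le r\le\ell$, let $\Omega_{\ell,r}(\delta)$ be the value of $\Omega$ at $r$ copies of $\delta$ and $\ell-r$ zeros. The equation
\begin{equation}\label{root}
\Omega_{\ell,r}(\delta)=r\delta+\ell\arccos\big[(\cos\delta)^{r/\ell}\big]=2\pi
\end{equation}
has a root $\delta_{\ell,r}\in(0,\pi/2)$ if and only if $r\ge1$ and $\ell+r>4$, and the root is then unique. Define
\begin{equation}\label{kap}
\kappa(\ell,r)=T(\delta_{\ell,r}),
\end{equation}
and $\kappa(\ell,r)=\pi/2$ if there is no root. By Lemmas~\ref{l1}(a) and \ref{l2}(a), $\kappa$ is nonincreasing in both arguments. Put
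\[
\underline\kappa=\min_{C}\kappa\big(|C|,r(C)\big),\qquad
\overline\kappa=\min_{R}\kappa\big(|R|,m(R)\big),
\]
where $C$ ranges over the cycles and $R$ over the rings of $\G$. An empty minimum is $\pi/2$.

\begin{proposition}\label{p2}
Assume (H) and $\tau_r=0$.

(a) If $c\tau_p<\underline\kappa$, then system \eqref{sys} is stable for all positive weights on the links of $\G$.

(b) If $c\tau_p>\overline\kappa$, then for some positive weights on the links of $\G$ it has a characteristic root with positive real part.

(c) If $\G$ is bidirectional, then $\kappa^*=\underline\kappa=\overline\kappa$.

(d) If a longest cycle of $\G$, of length $\ell$, contains all pinned nodes or consists of pinned nodes, then $\kappa^*=\underline\kappa=\overline\kappa=\kappa(\ell,\min\{m,\ell\})$.
\end{proposition}

\begin{IEEEproof}
(a) Suppose that $\chi(\jj\omega)=0$, where $\omega>0$ and $c\tau_p<\underline\kappa\le\pi/2$. The numbers $z_i(\jj\omega)$ equal $\jj\omega$ at unpinned nodes and $z=\jj\omega+ce^{-\jj\omega\tau_p}\ne0$ at pinned nodes. If $\Re(z)\ge0$, then $|z_i+L_{ii}|>L_{ii}$ for all $i$, which contradicts Gershgorin's theorem. So by Lemma~\ref{l2}(b), $\arg z=\pi/2+\delta$ with $T(\delta)\le c\tau_p$.

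Apply Proposition~\ref{p1} with $\delta_i=d_i\delta$. At most $r(C)$ of the nodes $p_h$ are pinned, so $\Omega_{|C|,r(C)}(\delta)\ge2\pi$. Hence $\delta_{|C|,r(C)}$ exists and is at most $\delta$. This gives $c\tau_p\ge T(\delta)\ge\underline\kappa$, a contradiction. There are thus no imaginary roots for $c\tau_p<\underline\kappa$, and stability follows.

(b) By Hurwitz's theorem, a zero of $\chi$ in the open right half-plane persists under small changes of the weights. We may therefore allow some weights to be zero. If $c\tau_p>\pi/2$, we set all of them to zero, since $\lambda+ce^{-\lambda\tau_p}$ then has a zero with positive real part \cite{Hay}.

Now let $\kappa(\ell,m(R))<c\tau_p\le\pi/2$ for a ring $R=(U_1,\dots,U_\ell)$. Put $b_h=1$ if $U_h$ meets $\D$, and $b_h=0$ otherwise. By Lemma~\ref{l2}(c), there is $\omega>0$ with $\arg z=\pi/2+\delta$ and $\Omega_{\ell,m(R)}(\delta)>2\pi$. For a small $\epsilon>0$, Lemma~\ref{l1}(c) then provides $a_h>0$ such that
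\[
\chi_R(\lambda)=\prod_{h=1}^\ell\big(\lambda+cb_he^{-\lambda\tau_p}+a_h\big)-\prod_{h=1}^\ell a_h
\]
vanishes at $\epsilon+\jj\omega$. On each $U_h$ choose a positive probability vector $(\mu_i)$ for which $\sum_{i\in U_h}\mu_id_i$ is close to $b_h$, and replace $b_h$ by this sum. The function $\chi_R$ keeps a zero in the open right half-plane.

Give the links inside $U_h$ positive weights whose Laplacian has the left null vector $(\mu_i)$. This is possible because any positive weights yield a positive left null vector, and the rows can be rescaled. Let $B$ be the $n\times n$ Laplacian of all these internal links. For each $h$, choose one link from $U_{h+1}$ to a node $i\in U_h$ and give it the weight $a_h/\mu_i$. Let $L^0$ be the Laplacian of these $\ell$ links, and take $L=\rho B+L^0$.

Regard each node outside the ring as a further set, with $\mu_i=1$. The zero eigenvalue of $B$ is semisimple. The indicator vectors of the sets form a basis of its right eigenspace, and the probability vectors form the dual basis of its left eigenspace. Collect them as the columns of $E$ and the rows of $M$. In a basis adapted to the kernel and range of $B$, one sees that as $\rho\to\infty$ the function $\rho^{-\rank B}\chi(\lambda)$ converges locally uniformly to a nonzero constant times
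\[
\det\big[M(L^0+\diag\{z_i(\lambda)\})E\big]=\chi_R(\lambda)\prod_{i\notin\bigcup_hU_h}z_i(\lambda).
\]
This limit is not identically zero. By Hurwitz's theorem, $\chi$ has a zero in the open right half-plane for large $\rho$.

(c) Parts (a) and (b) give $\underline\kappa\le\kappa^*\le\overline\kappa$. For a cycle $C$, take $r(C)$ disjoint paths from $\D$, each stopped at its first node on $C$. In a bidirectional graph their node sets are strongly connected. Together with the remaining nodes of $C$, they form a ring $R$ with $|R|=|C|$ and $m(R)\ge r(C)$. Hence $\overline\kappa\le\underline\kappa$.

(d) The given cycle is a ring of singletons with $m(R)=\min\{m,\ell\}$. Every cycle $C$ has $|C|\le\ell$ and $r(C)\le\min\{m,\ell\}$. Therefore $\overline\kappa\le\kappa(\ell,\min\{m,\ell\})\le\underline\kappa$.
\end{IEEEproof}

\begin{remark}
Any loss of margin below $\pi/2$ is caused by asymmetric weights. In the proof of (a) all $z_i$ have positive imaginary parts, so $\xi^*L\xi+\sum_iz_i|\xi_i|^2$ cannot vanish when $L$ is symmetric and $\xi\ne0$.
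\end{remark}

\section{Number and location of the pinned nodes}
We begin with the case in which only $n$ and $m$ are known. Let $\kappa_0=\min_{\pi/2<\varphi\le\pi}\varphi/|\cos\varphi|\approx2.972$.

\begin{corollary}\label{c1}
Let $\tau_r=0$. Among all directed graphs with $n\ge2$ nodes and $m$ pinned nodes satisfying (H), the smallest margin is $\kappa(n,m)$. It is attained by every graph with a Hamiltonian cycle, wherever the pinned nodes are. As $n\to\infty$, uniformly in $1\le m\le n$,
\begin{equation}\label{asym}
\kappa(n,m)\sim\frac{2\pi\kappa_0}{m+\sqrt{mn}} .
\end{equation}
\end{corollary}

\begin{IEEEproof}
The first two claims follow from Proposition~\ref{p2}(a),(d) and the monotonicity of $\kappa$. For $\delta=\delta_{n,m}$ we have
\[
m\delta+n\gamma=2\pi,\qquad n\log\cos\gamma=m\log\cos\delta .
\]
The function $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$ from the limit $1/2$. Since $\gamma\le\delta$, it follows that $\gamma\ge\delta\sqrt{m/n}$. Hence $\delta\le2\pi/(m+\sqrt{mn})$, which tends to zero uniformly. Consequently $\gamma\sim\delta\sqrt{m/n}$ and $\delta\sim2\pi/(m+\sqrt{mn})$. Finally, $\sin\delta/T(\delta)$ is the maximum of $-\cos(\varphi+\delta)/\varphi$ over $[\pi/2,\pi]$, and this tends to $1/\kappa_0$.
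\end{IEEEproof}

The worst-case margin is thus of order $n^{-1/2}$ with one controller, and of order $n^{-1}$ when a fixed fraction of the nodes is pinned. Table~\ref{tab} lists some values.

By Lemma~\ref{l2}(a), $\kappa(\ell,r)=\pi/2$ exactly when $\Omega_{\ell,r}(\delta_0)\le2\pi$. Direct evaluation gives $\Omega_{22,1}(\delta_0)\approx6.21$ and $\Omega_{23,1}(\delta_0)\approx6.33$. So with one pinned node and $\tau_r=0$, the scalar condition $c\tau_p<\pi/2$ guarantees stability in every network of at most $22$ agents satisfying (H), and it fails for some network of $23$.

\begin{table}[t]
\caption{Values of $\kappa(\ell,r)$, rounded}\label{tab}
\centering
\begin{tabular}{r|ccc}
 & $r=1$ & $r=10$ & $r=\ell$\\ \hline
$\ell=10$ & $\pi/2$ & 0.81 & 0.81\\
$\ell=100$ & 1.25 & 0.42 & 0.092\\
$\ell=1000$ & 0.53 & 0.17 & 0.0093
\end{tabular}
\end{table}

For a known bidirectional graph, \eqref{main} shows that the location of the pinned nodes matters only through the node sets that separate them from the cycles. Recall that a graph with more than $m$ nodes is \emph{$m$-connected} if it stays connected whenever fewer than $m$ nodes are removed.

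\begin{corollary}\label{c2}
Let $\tau_r=0$, and let $\G$ be connected and bidirectional, with $n\ge2$ and longest cycle length $\ell$.

(a) Pinning additional nodes never increases the margin.

(b) If $\G$ is $m$-connected, every set of $m$ pinned nodes has margin $\kappa(\ell,m)$. In particular, every single node has margin $\kappa(\ell,1)$, and no pinned set does better.
\end{corollary}

\begin{IEEEproof}
Each $r(C)$ is nondecreasing in $\D$, which proves (a). An $m$-connected graph has minimum degree at least $m$, so $\ell>m$. Fewer than $m$ nodes cannot separate $\D$ from a longest cycle, so this cycle has $r(C)=m$. Now apply \eqref{main}.
\end{IEEEproof}

When there are small separators, the location does matter. Take a bidirectional cycle of $100$ nodes with a bidirectional path of ten further nodes attached at one end. Pinning ten nodes of the cycle gives the margin $\kappa(100,10)\approx0.42$. Pinning the ten nodes of the path gives $\kappa(100,1)\approx1.25$.

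\begin{remark}
The sequence $\kappa(\ell,1)$ is strictly decreasing for $\ell\ge22$. A connected bidirectional graph with $n\ge23$ nodes and one pinned node therefore has margin $\kappa(n,1)$ if and only if it has a Hamiltonian cycle. Deciding this equality is NP-complete \cite{Karp}, so the search over cycles in \eqref{main} reflects a real difficulty. Any upper bound $\ell$ on the cycle lengths still certifies the margin $\kappa(\ell,\min\{m,\ell\})$.
\end{remark}

\section{Distributed and constant transmission delays}
Suppose first that each link acts as a chain of $k\ge1$ first-order lags. In the equation of agent $i$, we replace $y_j(t-\tau_r)$ by $u_{ijk}(t)$, where
\begin{equation}\label{lag}
\tau_{ijh}\dot u_{ijh}=u_{ij,h-1}-u_{ijh},\quad h=1,\dots,k,
\end{equation}
with $u_{ij0}=y_j$ and $\tau_{ijh}>0$. This is the linear chain representation of a distributed delay \cite{Mac}. The choice $\tau_{ijh}=\tau_r/k$ gives the gamma distribution with mean $\tau_r$ and variance $\tau_r^2/k$. We treat the time constants as unknown, like the weights.

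\begin{proposition}\label{p3}
Assume (H). For the system with links \eqref{lag}, all parts of Proposition~\ref{p2} hold with $\kappa(\ell,r)$ replaced by $\kappa((k+1)\ell,r)$, and with ``weights'' replaced by ``weights and time constants'' there and in the definition of $\kappa^*$.
\end{proposition}

\begin{IEEEproof}
Each equation \eqref{lag} describes an unpinned agent with one parent and weight $1/\tau_{ijh}$. The system is therefore \eqref{sys} with $\tau_r=0$, on the graph $\G'$ obtained by inserting $k$ nodes in every link. This graph satisfies (H).

The cycles of $\G'$ are the subdivided cycles of $\G$, of length $(k+1)|C|$. An inserted node has only one parent, so a path from $\D$ first meets such a cycle at an original node. Hence $r(C)$ is unchanged, and (a) follows.

Given a ring $R$ of $\G$, add to each $U_h$ the nodes inserted in its internal links. Choose one link from each $U_{h+1}$ to $U_h$, and take the nodes inserted in it as singletons. This yields a ring of $\G'$ with $(k+1)|R|$ sets, of which $m(R)$ meet $\D$, and (b) follows. Parts (c) and (d) follow from (a) and (b) as before.
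\end{IEEEproof}

By Proposition~\ref{p3} and \eqref{asym}, the margin of a fixed strongly connected network with $n\ge2$ is of order $k^{-1/2}$ as $k\to\infty$. It thus vanishes as the delay distributions are allowed to concentrate. For a constant delay we accordingly use some information on the weights, namely $\Delta=\max_{i\in\D}L_{ii}$.

\begin{proposition}\label{p4}
Assume (H). Put $\varepsilon=\tau_r\sqrt{c^2+2c\Delta}$, and let $0<\delta<\pi/2-\varepsilon$. Suppose that every cycle $C$ satisfies
\begin{equation}\label{const}
\Omega(\underbrace{\delta+\varepsilon,\dots,\delta+\varepsilon}_{r(C)},\underbrace{\varepsilon,\dots,\varepsilon}_{|C|-r(C)})<2\pi .
\end{equation}
Then system \eqref{sys} is stable whenever $c\tau_p<T(\delta)$.
\end{proposition}

\begin{IEEEproof}
Suppose that $\chi(\jj\omega)=0$, where $\omega>0$ and $c\tau_p<T(\delta)$. Gershgorin's theorem gives $|z_i+L_{ii}|\le L_{ii}$ for some $i$. As before, this node is pinned and $\Re(z)<0$. Moreover $|\jj\omega+L_{ii}|\le L_{ii}+c$, so $\omega\tau_r\le\varepsilon$. By Lemma~\ref{l2}, $\pi/2<\arg z<\pi/2+\delta$.

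Multiplying the matrix in \eqref{char} by $e^{\jj\omega\tau_r}$ turns it into $L+\diag\{\tilde z_i\}$, where
\[
\tilde z_i=z_ie^{\jj\omega\tau_r}+L_{ii}(e^{\jj\omega\tau_r}-1).
\]
The first term is nonzero, with argument in $[\pi/2,\pi/2+d_i\delta+\varepsilon]$. The second is zero or has argument $\pi/2+\omega\tau_r/2$. So $\tilde z_i$ is nonzero and lies in the same sector. Proposition~\ref{p1} with $\delta_i=d_i\delta+\varepsilon$ now contradicts \eqref{const}.
\end{IEEEproof}

Unlike the estimate in \cite{LA}, which holds for all $\tau_r$, this sufficient condition makes use of a small transmission delay. For fixed $c$ and $\Delta$, the bound it provides tends to $\underline\kappa$ as $\tau_r\to0$.

In summary, the pinning delay that a bidirectional network tolerates for all weights, without transmission delay, is determined by its cycles and by the disjoint paths that join the pinned nodes to them. The same holds for links that are chains of lags with unknown time constants. For general directed graphs we have found the exact worst case for given $n$ and $m$, and the bounds $\underline\kappa\le\kappa^*\le\overline\kappa$. We have not determined whether $\kappa^*=\overline\kappa$ for every directed graph.

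\end{document}
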